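\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[]{How often the common variable minimax identity fails for random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given $m$ graphs on the same $n$ vertices, a common variable is a function that is as smooth as possible on all of them at once. Coifman, Marshall and Steinerberger proved a minimax identity which finds it as the first nontrivial eigenvector of a convex combination of the Laplacians, assuming that the corresponding eigenvalue is simple for every combination. We show that for the Laplacian $D-A$ and fixed $m \ge 3$ this assumption cannot be removed, even for almost all graphs. As $n \to \infty$, the proportion of triples of labelled graphs for which the identity fails tends to
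$$
\frac{\pi}{128}\left( \frac{28}{3^{3/2}} + \frac{27}{11^{3/2}} + \frac{243}{19^{3/2}} \right) = 0.2224\ldots
$$
For fixed $m \ge 3$ and large $n$, the identity holds for a proportion $e^{-\Theta(m)}$ of all $m$-tuples. The reason is that the common variable concentrates on exactly $m$ vertices, where the problem becomes a random instance of Max-Cut.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction}
Suppose that one data set is described by several graphs $G_1,\ldots,G_m$ with the same vertex set $V$. Coifman, Marshall and Steinerberger \cite{cms} extract the information shared by these graphs by minimizing, over functions on $V$, the largest of $m$ normalized Dirichlet energies. This problem is not convex. Their minimax theorem solves it by a convex one: maximize the spectral gap over convex combinations of the Laplacians, and take the eigenvector. The theorem assumes that the first nontrivial eigenvalue of every convex combination is simple. In each of their numerical examples the two problems have the same value to high precision, which suggests that the assumption might only exclude exceptional graphs. For the Laplacian $D-A$, we show that it does much more than that.

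\subsection{Motivating example}
Let $G_1,G_2,G_3$ be the three paths on three vertices. Each has spectral gap $1$. If $x \in \R^3$ has mean zero and unit length, then its energy on the path that omits the edge $uv$ is $3-(x_u-x_v)^2$. The largest spectral gap of a convex combination is $2$, attained by equal weights. To have all three energies equal to $2$, we would need $x_1-x_2$, $x_2-x_3$ and $x_3-x_1$ to have absolute value $1$. Three unit steps can close up in the plane, but not on a line, and the true minimax value is $5/2$.

This example appears to depend on its symmetry. We will see that the same obstruction, a triangle that cannot be flattened, is present in more than a fifth of all triples of large graphs.

\subsection{Problem statement}
We fix $m \ge 3$, let the number of vertices grow, and ask two questions.
\begin{itemize}
\item For what proportion of all collections of $m$ graphs does the conclusion of the minimax theorem hold?
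\item When it fails, is the smoothest function at least close to the eigenvector of some convex combination?
\end{itemize}

\subsection{Related results}
For $m=2$ the minimax identity needs no assumption, by Yuan's lemma \cite{yuan}. In general the eigenvalue problem is dual to a semidefinite relaxation, and the two values agree up to a factor $O(\log m)$ by work of Nemirovski, Roos and Terlaky \cite{nrt}. Pataki \cite{pataki} explains the tendency of optimized eigenvalues to be multiple. These results do not say how often the relaxation is exact.

The closest results on that question concern other random quadratic programs, and they point in the opposite direction from ours. Burer and Ye \cite{by} and Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wk} give models in which the relaxation is exact with probability tending to $1$ when the number of constraints is fixed. Amelunxen and B\"urgisser \cite{ab} give integral formulas for the distribution of the optimal rank in Gaussian semidefinite programs.

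Our proof draws on three known ideas. First, the extreme eigenvalue of a random Laplacian is governed by the extreme degree, see Bandeira \cite{bandeira}. Lemma \ref{lemedge} is the analogue for signs of the Gumbel law proved for Gaussian entries in \cite{campbell}, and it starts from the law of the maximum degree \cite{bollobas}. Second, we count facets of a random polytope as R\'enyi and Sulanken did \cite{rs}, in the scaling of Calka and Yukich \cite{cy}. Third, one can rule out low rank solutions of a random Max-Cut relaxation by comparing a Gaussian upper bound with the value of the relaxation, see \cite{bn,ms}.

\subsection{Preliminaries} \label{prelim}
Throughout, the Laplacian of $G_k$ is $L_k = D_k - A_k$, where $A_k$ is the adjacency matrix and $D_k$ is the diagonal matrix of degrees. We write $\lambda_1$ for the second smallest eigenvalue. Let $X$ be the set of unit vectors in $\R^n$ orthogonal to $\one$, and let $T$ be the set of probability vectors in $\R^m$. For a collection $\cG = \{G_1,\ldots,G_m\}$ of connected graphs we follow \cite{cms} and put
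$$
s_{L_k}(x) = \frac{x^\top L_k x}{\lambda_1(L_k)}, \qquad
L_t = \sum_{k=1}^m t_k \frac{L_k}{\lambda_1(L_k)}.
$$
The two values to be compared are
$$
s_\cG = \min_{x \in X} \max_k s_{L_k}(x), \qquad
\lambda_\cG = \max_{t \in T} \lambda_1(L_t).
$$
A minimizer $x$ is a \emph{common variable}, and $t^*$ denotes a maximizer. By \cite[Theorem 1.1]{cms} we always have $\lambda_\cG \le s_\cG$. By \cite[Theorem 1.2]{cms} and its proof, if $\lambda_1(L_t)$ is simple for all $t \in T$, then the \emph{minimax identity} $s_\cG = \lambda_\cG$ holds and the unit eigenvector for $\lambda_1(L_{t^*})$ is a common variable. To measure the failure of this conclusion, we define
$$
d_\cG = \inf \|x - \psi\|,
$$
where $x$ ranges over all common variables and $\psi$ ranges over all unit eigenvectors for $\lambda_1(L_t)$, for all $t \in T$. Then
\begin{equation} \label{chain}
\lambda_1(L_{t^*}) \text{ is simple} \quad \Longrightarrow \quad s_\cG = \lambda_\cG \quad \Longrightarrow \quad d_\cG = 0 .
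\end{equation}
Indeed, von Neumann's minimax theorem gives a positive semi-definite $P$ on $\one^\perp$ with $\tr P = 1$ and $\langle L_k,P \rangle \le \lambda_\cG \lambda_1(L_k)$ for all $k$. Averaging with the weights $t^*$ shows that the range of $P$ lies in the eigenspace for $\lambda_1(L_{t^*})$. If that space is spanned by a unit vector $\psi$, then $P = \psi\psi^\top$, so $s_\cG = \lambda_\cG$ and $\psi$ is a common variable. The same averaging, applied to a common variable, gives the second implication.

A \emph{random collection} consists of $m$ independent graphs, each uniformly distributed among all graphs on $n$ labelled vertices. Probabilities are therefore proportions of $m$-tuples. Disconnected graphs occur with probability $o(1)$, and for them the quantities above may be defined arbitrarily.

\subsection{Main results}
The first theorem answers both questions for three graphs.

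\begin{theorem}[Three Graphs] \label{thm1}
For a random collection of three graphs with Laplacians $D_k-A_k$,
$$
\lim_{n \to \infty} \PP(s_\cG > \lambda_\cG) = \kappa := \frac{\pi}{128}\left( \frac{28}{3^{3/2}} + \frac{27}{11^{3/2}} + \frac{243}{19^{3/2}} \right) = 0.2224\ldots
$$
Moreover, there is a $\delta > 0$ such that $\PP(d_\cG > \delta) > 0.22$ for all large $n$. In the other direction, with probability $1-\kappa+o(1)$ the eigenvalue $\lambda_1(L_{t^*})$ is simple and its unit eigenvector is a common variable.
\end{theorem}

The second theorem shows that each additional graph costs a constant factor on average, and that this rate is sharp up to the constant.

\begin{theorem}[Many Graphs] \label{thm2}
There are absolute constants $\alpha_1,\alpha_2 > 0$ with the following property. For every fixed $m \ge 3$ there is a $\delta > 0$ such that, for all large $n$, a random collection of $m$ graphs with Laplacians $D_k-A_k$ satisfies
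$$
e^{-\alpha_1 m} \le \PP(s_\cG = \lambda_\cG) \le \PP(d_\cG \le \delta) \le e^{-\alpha_2 m}.
$$
\end{theorem}

\subsection{Max-Cut interpretation}
Both theorems come from a limit problem of size $m$. Let $C = (c_{uv})$ be a symmetric $m \times m$ matrix with zero diagonal, whose entries above the diagonal are independent sums of $m$ independent uniform signs. Let $p$ be uniform on $T$ and independent of $C$. Define
\begin{align*}
\cut(C,p) &= \max \{ f^\top C f : f \in \R^m, \ f_u^2 = p_u \text{ for all } u \}, \\
\sdp(C,p) &= \max \{ \langle C,Y \rangle : Y \succeq 0, \ Y_{uu} = p_u \text{ for all } u \}.
\end{align*}
The first is a Max-Cut problem with signed weights, and the second is its standard relaxation. Their normalized difference is
$$
\Delta = \frac{\sdp(C,p) - \cut(C,p)}{m} \ge 0 .
$$
For $f$ with nonzero entries, let
$$
S(f) = \diag\big( (Cf)_u/f_u \big) - C .
$$
This is the only matrix that agrees with $-C$ off the diagonal and annihilates $f$. We call $(C,p)$ \emph{strictly tight} if $S(f)$ is positive semi-definite of rank $m-1$ for some $f$ with $f_u^2 = p_u > 0$. This condition is open in $p$. It implies $\Delta = 0$, since $\langle C,Y \rangle = f^\top C f - \langle S(f),Y \rangle$ for every feasible $Y$.

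\begin{theorem}[Limit Problem] \label{thm3}
Fix $m \ge 3$, and let $\cG$ be a random collection with Laplacians $D_k-A_k$. The following hold as $n \to \infty$.
\begin{enumerate}[\indent 1)]
\item The gap $n(s_\cG - \lambda_\cG)$ converges in distribution to $\Delta$.
\item For any choice of common variable $x$, the $m$ largest of the numbers $x_u^2$, in decreasing order, converge in distribution to the decreasing rearrangement of $p$.
\item $\liminf_n \PP(\lambda_1(L_{t^*}) \text{ is simple for every } t^*) \ge \PP((C,p) \text{ is strictly tight})$.
\item $\lim_{\delta \to 0} \liminf_n \PP(d_\cG > \delta) \ge \PP(\Delta > 0)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
If $m$ is also odd, then $\PP(s_\cG = \lambda_\cG) \to \PP(\Delta = 0)$.
\end{corollary}

\begin{remark}[Where the $m$ vertices come from]
Record the $m$ degrees of each vertex as a point of $\R^m$. The line in the direction $(1,\ldots,1)$ through the center of this cloud meets the low degree side of its convex hull in a facet. The common variable concentrates on the $m$ vertices of that facet. The vector $p$ gives the barycentric coordinates of the intersection point, and $c_{uv}$ is the number of graphs containing the edge $uv$ minus the number omitting it.
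\end{remark}

\section{Proof of main results}
We first deduce the Corollary and Theorems \ref{thm1} and \ref{thm2} from Theorem \ref{thm3}. We then prove Theorem \ref{thm3}, using two estimates that are postponed to \S \ref{technical}.

\begin{lemma} \label{lemodd}
If $m$ is odd, then almost surely either $\Delta > 0$ or $(C,p)$ is strictly tight.
\end{lemma}

\begin{proof}
Suppose that $\Delta = 0$, and let $f$ attain $\cut(C,p)$. Since $\diag(p)$ is strictly feasible, semidefinite duality gives a positive semi-definite matrix that agrees with $-C$ off the diagonal and annihilates $f$. Thus $S(f) \succeq 0$. The matrix $\diag(f) S(f) \diag(f)$ is the Laplacian with edge weights $c_{uv} f_u f_v$. By the matrix-tree theorem, its principal minors of order $m-1$ equal
$$
\sum_{\text{spanning trees } \mathcal{T}} \ \prod_{uv \in \mathcal{T}} c_{uv} f_u f_v .
$$
Only the star centered at $1$ contributes the monomial $f_1^{m-1} f_2 \cdots f_m$, and its coefficient is nonzero because every $c_{uv}$ is odd. So this homogeneous polynomial vanishes only on a null subset of the sphere, and almost surely $S(f)$ has rank $m-1$.
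\end{proof}

The Corollary follows. Part 1) of Theorem \ref{thm3} gives the upper bound, and part 3), together with \eqref{chain} and Lemma \ref{lemodd}, gives the lower bound.

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
By Theorem \ref{thm3} and Lemma \ref{lemodd}, it suffices to show that $\PP(\Delta > 0) = \kappa$ for $m=3$. If $c_{12}c_{13}c_{23} > 0$, then some choice of signs makes every term $c_{uv}f_uf_v$ positive. Since $|Y_{uv}| \le \sqrt{p_up_v}$, this gives $\Delta = 0$.

The opposite case has probability $1/2$ and is independent of $p$ and the $|c_{uv}|$. After changing signs of coordinates we may assume that all three entries are negative. Put
$$
(w_1,w_2,w_3) = (c_{23}^2,c_{13}^2,c_{12}^2), \qquad \ell_u = \sqrt{p_u/w_u}.
$$
Writing $Y_{uv} = \sqrt{p_up_v} \langle e_u,e_v \rangle$ with unit vectors $e_u$, we have
$$
\langle C,Y \rangle = \sqrt{w_1w_2w_3} \left( \ell_1^2+\ell_2^2+\ell_3^2 - \|\ell_1e_1+\ell_2e_2+\ell_3e_3\|^2 \right),
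$$
an instance with product weights as in \cite{lp}. Let $\ell = 2\max_u \ell_u - \sum_u \ell_u$. The minimum of the norm is $\max(\ell,0)$ over all unit vectors, and $|\ell|$ over collinear ones. Hence $\Delta > 0$ exactly when $\ell_1,\ell_2,\ell_3$ are the sides of a nondegenerate triangle.

This condition is scale invariant, so we may take the $q_u = \ell_u^2$ to be independent exponential variables with rates $w_u$. The squared sides of nondegenerate triangles are the vectors
$$
q = (\Sigma_{11}, \ \Sigma_{22}, \ \Sigma_{11}+\Sigma_{22}-2\Sigma_{12})
$$
with $\Sigma$ a positive definite $2 \times 2$ matrix. We have $dq = 2\,d\Sigma$ and $\langle w,q \rangle = \tr(\Lambda\Sigma)$, where
$$
\Lambda = \begin{pmatrix} w_1+w_3 & -w_3 \\ -w_3 & w_2+w_3 \end{pmatrix}.
$$
Now $\int_{\Sigma \succ 0} e^{-\tr(\Lambda\Sigma)} d\Sigma = \frac{\pi}{2} (\det \Lambda)^{-3/2}$, by direct integration for $\Lambda = I$ and a linear substitution in general. The probability of a triangle is therefore
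$$
\frac{\pi \, w_1w_2w_3}{(w_1w_2+w_1w_3+w_2w_3)^{3/2}} .
$$
Each $w_u$ equals $1$ with probability $3/4$ and $9$ with probability $1/4$. Separating the cases where all three are equal, exactly one is $9$, and exactly two are $9$, we obtain
$$
\PP(\Delta > 0) = \frac{\pi}{2} \left( \frac{28}{64} \cdot \frac{1}{3^{3/2}} + \frac{27}{64} \cdot \frac{9}{19^{3/2}} + \frac{9}{64} \cdot \frac{3}{11^{3/2}} \right) = \kappa . \qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
By Theorem \ref{thm3} and \eqref{chain}, it suffices to prove an exponential upper bound for $\PP(\Delta=0)$ and an exponential lower bound for the probability of strict tightness. In this proof asymptotic notation refers to $m \to \infty$. The inequalities of Hoeffding, Harris, L\'evy, Sudakov--Fernique and Talagrand can be found in \cite{blm}. Put $x = (\sqrt{p_1},\ldots,\sqrt{p_m})$.

\emph{Bounded $m$.} With positive probability all off-diagonal entries of $C$ equal $m$. Then $S(x)$ is congruent to a Laplacian with positive weights, so $(C,p)$ is strictly tight. With positive probability they all equal $-m$ and $2\max_u x_u < \sum_u x_u$. Then $\langle C,Y \rangle = m(1-\|\sum_u x_ue_u\|^2)$ in the notation above. The sum vanishes for a suitable planar polygon, but almost surely no sum $\sum_u \pm x_u$ vanishes, so $\Delta > 0$. Both probabilities thus lie strictly between $0$ and $1$ for each $m \ge 3$, and we may assume that $m$ is large.

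\emph{Upper bound.} We have
$$
\sdp(C,p) = \max_{Y} \, x^\top (C \circ Y) x,
$$
where $\circ$ is the entrywise product and $Y$ now ranges over correlation matrices. The same formula with $Y$ of rank one gives $\cut(C,p)$. By Schur's inequality $\|C \circ Y\| \le \|C\|$, both functions are convex and $1$-Lipschitz in $C$ for the operator norm, and they are $2\|C\|$-Lipschitz in $x$.

Let $Z$ be symmetric with zero diagonal and independent standard Gaussian entries above it. By the central limit theorem and the boundedness of higher moments, we can couple the entries so that $\EE|c_{uv}/\sqrt m - Z_{uv}|^4 \to 0$. By Lata{\l}a's theorem \cite{latala}, an $m \times m$ matrix with independent centered entries of fourth moment at most $\zeta^4$ has expected norm $O(\zeta\sqrt m)$. Applying this to the upper triangular part gives $\EE\|C - \sqrt m Z\| = o(m)$.

The Dirichlet integral gives $\EE x_ux_v = \pi/(4m)$ for $u \ne v$, and hence $\EE \sum_u x_u \le (1+o(1))\sqrt{\pi m}/2$. Montanari and Sen \cite{ms} proved that $m^{-3/2} \max_Y \langle Z,Y \rangle \to 2$ in probability. The maximum is nonnegative and its maximizer is independent of $x$, so
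$$
\EE \sdp(Z,p) \ge \frac{\pi}{4m} (2-o(1)) m^{3/2} = \Big( \frac{\pi}{2} - o(1) \Big) \sqrt m .
$$
Adding an independent Gaussian diagonal of variance $2$ to $Z$ does not change $\EE \cut(Z,p)$. After this addition, the increment of $f^\top Z f$ between unit vectors $f,f'$ has variance $4(1-\langle f,f' \rangle^2) \le 4\|f-f'\|^2$. The Sudakov--Fernique inequality gives
$$
\EE \cut(Z,p) \le 2\sqrt{2/\pi} \ \EE \sum_u x_u \le (\sqrt2+o(1)) \sqrt m .
$$
Thus $\EE\Delta \ge \pi/2 - \sqrt2 - o(1) > 0.15$.

Given $x$, both $\sdp(C,p)/m$ and $\cut(C,p)/m$ are convex $\sqrt{2/m}$-Lipschitz functions of the underlying signs. By Talagrand's inequality, each is within $0.01$ of its conditional mean outside an event of exponentially small probability. The conditional means are $O(1)$-Lipschitz in $x$, since $\EE\|C\| = O(m)$. The vector $x$ consists of the moduli of the coordinates of a uniform unit vector in $\mathbb{C}^m$. By L\'evy's inequality, the conditional means are within $0.01$ of their expectations outside another exponentially small event. Hence $\PP(\Delta \le 0.1)$ is exponentially small in $m$.

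\emph{Lower bound.} Writing $p$ as a normalized vector of independent exponential variables, we see that all ratios $x_u/x_v$ lie in $[1/2,2]$ with probability at least $(e^{-1}-e^{-2})^m$. Fix such an $x$. Let $r$ be a large absolute constant, and let $\tilde\PP$ be the law under which the signs are independent with mean $r/m$. Then $\tilde\EE C = r(\one\one^\top - I)$.

Each variable $(Cx)_u/x_u$ has mean at least $r(m-1)/2$, so by Hoeffding's inequality it exceeds $rm/4$ with probability at least $1/2$. These events are increasing in the signs. By Harris' inequality they all occur with probability at least $2^{-m}$. Hoeffding's inequality on a $1/4$-net of the sphere also gives
$$
\tilde\PP\big( \|C - \tilde\EE C\| \ge rm/4 \big) \le 2 \cdot 9^m e^{-r^2m/256} \le 4^{-m}.
$$
So with $\tilde\PP$-probability at least $4^{-m}$, the matrix $S(x) + r\one\one^\top$ is positive definite. Then $S(x)$ has at most one nonpositive eigenvalue, and $S(x)x=0$, so $(C,p)$ is strictly tight. Finally, the Cauchy--Schwarz inequality gives, for every event $\mathcal{A}$,
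$$
\tilde\PP(\mathcal{A})^2 \le (1+r^2/m^2)^{m\binom m2} \, \PP(\mathcal{A}) \le e^{r^2m/2} \, \PP(\mathcal{A}).
$$
This proves the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
From now on $m$ is fixed and $n \to \infty$. Put $\varepsilon = n^{-1/2}$, and define $b \sim \sqrt{2\log n}$ by $ne^{-b^2/2} = \sqrt{2\pi}\, b$. Let $W_k$ have zero diagonal, entry $\varepsilon$ at the edges of $G_k$, and entry $-\varepsilon$ elsewhere. Set
$$
M_k = W_k - \diag(W_k\one), \qquad \beta_k = \lambda_{\max}(M_k).
$$
Then $M_k\one = 0$ and $2L_k = nI - \one\one^\top - \sqrt n M_k$. If $0 < \beta_k < \sqrt n$, then $G_k$ is connected and
\begin{equation} \label{score}
s_{L_k}(x) = 1 + \frac{\beta_k - x^\top M_k x}{\sqrt n - \beta_k} \qquad (x \in X).
\end{equation}

Fix a set $U$ of $m$ vertices, and let $V' = V \setminus U$. Let $W_k'$ be the restriction of $W_k$ to $V'$, and let $M_k' = W_k' - \diag(W_k'\one)$. For $u \in U$ define $y_u \in \R^m$ by $y_u(k) = -\sum_{v \in V'} W_k(u,v)$. In blocks,
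\begin{equation} \label{blocks}
M_k = \begin{pmatrix} \diag(y_u(k))_{u \in U} + \varepsilon K_k & R_k^\top \\ R_k & M_k' + \varepsilon F_k \end{pmatrix},
\end{equation}
where $F_k$ is diagonal with $\|F_k\| \le m$. The matrices $K_k$ depend only on the pattern $\sigma$ of the edges inside $U$. If $C$ is the restriction of $\varepsilon^{-1}\sum_k W_k$ to $U$, then
$$
K := \frac1m \sum_k K_k = \frac1m \big( C - \diag(C\one) \big).
$$
The pattern $\sigma$, the vectors $y_u$, and the graphs on $V'$ are independent. For $\theta \in \R^m$ we write $M_\theta = \sum_k \theta_k M_k$, and likewise for the other families of matrices introduced in this proof.

Let $\mathbf{e} = m^{-1/2}(1,\ldots,1) \in \R^m$ and $E = \mathbf{e}^\perp$. Write
$$
y_u = \Big( b + \frac{\eta_u}{b} \Big) \mathbf{e} + z_u, \qquad z_u \in E, \qquad \omega = (z_u,\eta_u)_{u \in U}.
$$
Let $\Omega$ be the open set of those $\omega$ for which $0$ lies in the interior of the convex hull of the $z_u$ in $E$. For $\omega \in \Omega$ the $z_u$ are affinely independent, so there are unique $p \in T$, $\xi \in E$ and $a \in \R$ with
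$$
\sum_u p_uz_u = 0, \qquad \eta_u = a + \tfrac12\|\xi\|^2 + \langle \xi,z_u \rangle \quad (u \in U).
$$
Let $\theta$ be the unit vector in the direction $\mathbf{e} - \xi/b$. Then $h = \langle \theta,y_u \rangle$ does not depend on $u \in U$, and
\begin{equation} \label{height}
h = b + \frac{a+o(1)}{b}.
\end{equation}
Here and below, estimates are uniform for $\omega$ in a compact subset of $\Omega$.

\begin{lemma}[Distribution of the facet] \label{lemfacet}
Let $\gamma$ be the standard Gaussian density on $E$. The law of $\omega$, multiplied by $\binom nm$, converges vaguely to
$$
d\nu_0 = \frac{1}{m!} \prod_u \gamma(z_u) e^{-\eta_u} \, dz_u \, d\eta_u .
$$
The measure $d\nu = \exp(-e^{-a}) \, d\nu_0$ on $\Omega$ is a probability measure, and $p$ is uniform on $T$ under $\nu$.
\end{lemma}

\begin{proof}
The $m^2$ numbers $y_u(k)/\varepsilon$ are independent sums of $n-m$ signs. On compact sets we have $\|y_u\| = O(b)$, so the de Moivre--Laplace formula holds with relative error $o(1)$. The lattice of values of $\omega$ has mesh $O(b\varepsilon)$, and
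$$
\frac{n}{b\sqrt{2\pi}} \, e^{-(b+\eta/b)^2/2} \to e^{-\eta}.
$$
This proves the first claim.

Now change variables to $a$, $\xi$ and $z_u' = z_u + \xi$. The Jacobian is the absolute value $\mathcal{D}$ of the determinant with rows $(1,z_u')$, and $\gamma(z_u)e^{-\eta_u} = \gamma(z_u')e^{-a}$. Hence
$$
d\nu = \frac{\mathcal{D}}{m!} \, e^{-ma} \exp(-e^{-a}) \, da \, d\xi \prod_u \gamma(z_u') \, dz_u' .
$$
Here $\xi = \sum_u p_uz_u'$ ranges over the simplex with vertices $z_u'$, whose volume is $\mathcal{D}/(m-1)!$. The density does not depend on $\xi$, so $p$ is uniform. The integral over $a$ equals $(m-1)!$. The total mass is thus $\EE\mathcal{D}^2/m!$ for independent Gaussian $z_u'$. This equals $1$, because the $m!$ terms of the determinant are orthonormal.
\end{proof}

We call $U$ \emph{good} if $\omega \in \Omega$ and the following two conditions hold.
\begin{enumerate}[\indent (G1)]
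\item For every $k$ we have $\|M_k\| \le 3b$ and $|\beta_k - b| \le b^{-1/2}$.
\item There are a number $\lambda$ and matrices $\Gamma$, $K'$ with $|\lambda - b| \le b^{-1/2}$, $\|\Gamma\| \le 3/b$ and $\|K' - K_\theta\| \le b^{-1/2}$, such that
$$
(M_\theta - \lambda I) \begin{pmatrix} I \\ \Gamma \end{pmatrix} = \begin{pmatrix} \varepsilon K' \\ 0 \end{pmatrix}, \qquad
\lambda I - M_\theta' - \varepsilon F_\theta \succeq \tfrac13 b^{-3/2} I .
$$
\end{enumerate}
Informally, (G2) says that the top $m$ eigenvalues of $M_\theta$ form an isolated cluster of width $O(\varepsilon)$, with eigenvectors concentrated on $U$.

\begin{lemma}[Good sets] \label{lemgood}
Uniformly in $\sigma$ and in attainable $\omega$ in a compact subset of $\Omega$,
$$
\PP(U \text{ is good} \mid \omega,\sigma) \ge \exp(-e^{-a}) - o(1).
$$
\end{lemma}

\begin{proof}
The conditioning fixes $\theta$ and does not affect the graphs on $V'$, so Lemma \ref{lemedge} applies. Used for the coordinate vectors, it shows that $\|M_k'\| \le 2b$ and $|\lambda_{\max}(M_k') - b| \le b^{-2/3}$ with probability $1-o(1)$. In \eqref{blocks} the upper left block is $(b/\sqrt m)I + O(1)$, and $\|R_k\| \le \sqrt m$. The top eigenvalues of the diagonal blocks differ by order $b$, so $\beta_k = \lambda_{\max}(M_k') + O(1/b)$. This gives (G1).

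By Lemma \ref{lemedge} and \eqref{height}, the event
$$
\lambda_{\max}(M_\theta') \le h + b^{-1} - b^{-3/2}
$$
has probability $\exp(-e^{-a})+o(1)$. Suppose that it occurs and that the trace estimates of that lemma hold. Write $Q = (\lambda I - M_\theta')^{-1}$. On the interval $|\lambda - h - b^{-1}| \le \frac12 b^{-3/2}$, the continuous function
$$
\lambda - h - \tfrac1n \tr Q = \lambda - h - b^{-1} + O(b^{-2})
$$
changes sign. Let $\lambda$ be its zero. Then $\lambda I - M_\theta' \succeq \frac12 b^{-3/2} I$, which gives the matrix inequality in (G2).

The matrix $Q$ is determined by $\omega$ and the graphs on $V'$, and it satisfies $\|Q\| \le b^2$ and $\|Q\|_F^2 \le 5n/b^2$. Apply Lemma \ref{lemslice} to $Q$ and to $Q^2$. By Chebyshev's inequality, outside an event of probability $o(1)$,
$$
\|R_\theta^\top Q R_\theta - (\lambda-h)I\| \le \varepsilon b^{-2/3}, \qquad \|QR_\theta\|^2 \le 6/b^2 .
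$$
Put $\Gamma = (\lambda I - M_\theta' - \varepsilon F_\theta)^{-1} R_\theta$. The resolvent identity gives $\|\Gamma\| \le 3/b$ and
$$
R_\theta^\top \Gamma = R_\theta^\top Q R_\theta + \varepsilon \Gamma^\top F_\theta Q R_\theta = (\lambda-h)I + O(\varepsilon b^{-2/3}).
$$
By \eqref{blocks}, condition (G2) holds with $\varepsilon K' = (h-\lambda)I + \varepsilon K_\theta + R_\theta^\top\Gamma$.
\end{proof}

The next lemma is deterministic.

\begin{lemma}[Reduction to $m$ vertices] \label{lemreduce}
Consider any sequence of collections with $n \to \infty$, each with a good set $U$, such that $\sigma$ is constant and $\omega$ converges in $\Omega$. Let $(C,p)$ be the limiting pair.
\begin{enumerate}[\indent a)]
\item We have $n(s_\cG - \lambda_\cG) \to \Delta$.
\item Every sequence of common variables satisfies $x_u^2 \to p_u$ for $u \in U$.
\item If $(C,p)$ is strictly tight, then eventually $\lambda_1(L_{t^*})$ is simple for every $t^*$.
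\item If $\Delta > 0$, then $\liminf d_\cG > 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $z_u$ and $p_u$ denote the limiting values. We first absorb the normalization in \eqref{score}. Put
$$
\vartheta = \sum_k \theta_k, \qquad \bar\beta = \frac{1}{\vartheta} \sum_k \theta_k\beta_k, \qquad \rho_k = \frac{\sqrt n - \bar\beta}{\sqrt n - \beta_k}, \qquad t^0_k = \frac{\theta_k}{\vartheta\rho_k},
$$
and define
$$
H_k = \rho_k(M_k - \beta_kI) + (\bar\beta - \lambda/\vartheta) I .
$$
Then $t^0 \in T$, $t_k^0 \to 1/m$, and $H_{t^0} = (M_\theta - \lambda I)/\vartheta$. By \eqref{score}, there is a number $s_0$ independent of $k$ and $x$ such that
\begin{equation} \label{affine}
s_{L_k}(x) = s_0 - \frac{x^\top H_k x}{\sqrt n - \bar\beta} \qquad (x \in X).
\end{equation}
Since $\vartheta = \sqrt m + O(b^{-2})$ and $\rho_k = 1+O(\varepsilon)$, we have $H_k = M_k - (b/\sqrt m)I + o(1)$ in operator norm. With $\Phi = \binom{I}{\Gamma}$, it follows from \eqref{blocks} and (G2) that
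\begin{equation} \label{HPhi}
H_{t^0}\Phi = \begin{pmatrix} \varepsilon(K+o(1)) \\ 0 \end{pmatrix}, \qquad
H_k\Phi = \begin{pmatrix} \diag(z_u(k))_{u \in U} + o(1) \\ O(1) \end{pmatrix}.
\end{equation}
Every $x \in \R^n$ can be written as $x = \Phi f + (0,w)$, where $f$ is the restriction of $x$ to $U$. We have $\|x\|^2 = (1+o(1))(\|f\|^2+\|w\|^2)$, and
\begin{align}
x^\top H_{t^0} x &\le \varepsilon f^\top (K+o(1)) f - b^{-2}\|w\|^2, \label{form0} \\
x^\top H_k x &= \sum_u f_u^2 z_u(k) + o(\|f\|^2) + O\big( \|f\|\|w\| + b\|w\|^2 \big). \label{formk}
\end{align}
Equality holds in \eqref{form0} when $w=0$.

For $n \times n$ matrices $P \succeq 0$ of trace $1$, put $\val(P) = \min_k \langle H_k,P \rangle$. Let $v^*$ be the maximum of $\val$, and let $v_1$ be its maximum over matrices of rank one. By von Neumann's theorem, $v^* = \min_{t \in T} \lambda_{\max}(H_t)$.

\emph{Step 1: lower bounds.} Let $Y \succeq 0$ have diagonal $p$. For $q$ in a small closed ball around $p$ in $T$, put $Y(q)_{uv} = Y_{uv}\sqrt{q_uq_v/(p_up_v)}$. Map $q$ to the orthogonal projection onto $E$ of the vector
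$$
\big( \langle H_k, \Phi Y(q) \Phi^\top \rangle \big)_{k=1}^m .
$$
By \eqref{formk}, this continuous map converges uniformly to the invertible affine map $q \mapsto \sum_u q_uz_u$, which vanishes at $p$. By Brouwer's theorem it has a zero $q = p+o(1)$. At that point the $m$ inner products are equal, so each equals their average with weights $t^0$, which is $\varepsilon(\langle K,Y \rangle + o(1))$. Dividing by the trace, which tends to $1$, we obtain a matrix $P$ of the same rank as $Y$ with
$$
\val(P) = \varepsilon \big( \langle K,Y \rangle + o(1) \big).
$$

\emph{Step 2: upper bounds.} Suppose that $\val(P) \ge -O(\varepsilon)$, and let $Y$ be the upper left block of $P$. Write $P$ as an average of matrices $xx^\top$ with $\|x\|=1$. Averaging \eqref{form0} shows that the mean of $\|w\|^2$ is $O(\varepsilon b^2)$, and that
$$
\val(P) \le \langle H_{t^0},P \rangle \le \varepsilon \big( \langle K,Y \rangle + o(1) \big).
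$$
In particular $\tr Y \to 1$. The weights $t_k^0$ are bounded below, so $\langle H_k,P \rangle = O(\varepsilon)$ for every $k$. Averaging \eqref{formk} now gives $\sum_u Y_{uu}z_u \to 0$, and affine independence gives $Y_{uu} \to p_u$.

Together with Step 1, this shows that $v^*/\varepsilon$ tends to the maximum of $\langle K,Y \rangle$ over $Y \succeq 0$ with diagonal $p$, and that $v_1/\varepsilon$ tends to the same maximum over $Y$ of rank one. The diagonal of $K$ contributes equally to both, so $(v^*-v_1)/\varepsilon \to \Delta$.

The vector $\one$ is an eigenvector of every $H_k$, with eigenvalue $-b/\sqrt m + o(1) < v_1$. Hence the top eigenvectors of every $H_t$ are orthogonal to $\one$. So is every $x$ attaining $v_1$, since otherwise removing its constant part and normalizing would make all the $x^\top H_kx$ exceed $v_1$. By \eqref{affine}, the vectors attaining $v_1$ are the common variables, the top eigenspace of $H_t$ is the eigenspace for $\lambda_1(L_t)$, and
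$$
s_\cG - \lambda_\cG = \frac{v^*-v_1}{\sqrt n - \bar\beta}.
$$
This proves a) and b).

\emph{Step 3: the spectrum near $t^0$.} For $\tau \in E$ put $K(\tau) = K + \diag(\langle \tau,z_u \rangle)_{u \in U}$. Since $\sum_u p_uz_u = 0$,
\begin{equation} \label{same}
\langle K(\tau),Y \rangle = \langle K,Y \rangle \quad \text{whenever $Y$ has diagonal $p$.}
\end{equation}
Suppose that $(t-t^0)/\varepsilon \to \tau$. Then \eqref{form0} and \eqref{formk} give
$$
x^\top H_t x \le \varepsilon f^\top (K(\tau)+o(1)) f - \tfrac12 b^{-2}\|w\|^2,
$$
and the matching lower bound holds when $w=0$. Since $\varepsilon = o(b^{-2})$, the Courant--Fischer theorem shows that the top $m$ eigenvalues of $H_t/\varepsilon$ converge to the eigenvalues of $K(\tau)$.

\emph{Step 4: proof of} c). Testing $H_{t^*}$ on the columns of $\Phi$, and using $v^* = O(\varepsilon)$, we get
$$
\max_u \, \langle t^*-t^0,z_u \rangle \le O(\varepsilon) + o(\|t^*-t^0\|).
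$$
As $0$ is interior to the convex hull of the $z_u$, this forces $\|t^*-t^0\| = O(\varepsilon)$. Pass to any subsequence along which $(t^*-t^0)/\varepsilon \to \tau$, and let $f$ be the vector in the definition of strict tightness. By Steps 2 and 3 and \eqref{same},
$$
\lambda_{\max}(K(\tau)) = \lim v^*/\varepsilon = f^\top K f = f^\top K(\tau) f .
$$
So $\lambda_{\max}(K(\tau))I - K(\tau)$ annihilates $f$. It agrees with $-C/m$ off the diagonal, and therefore equals $S(f)/m$, which has rank $m-1$. Thus the top eigenvalue of $K(\tau)$ is simple. By Step 3, so is that of $H_{t^*}$ for large $n$.

\emph{Step 5: proof of} d). Suppose that $d_\cG \to 0$ along a subsequence. By b), along a further subsequence there are $t \in T$ and unit top eigenvectors $\psi$ of $H_t$ with $\|\psi - (f,0)\| \to 0$, for a fixed $f$ with $f_u^2 = p_u$. Let $\mu$ be the eigenvalue. By \eqref{HPhi}, the equation $\Phi^\top(H_t - \mu I)\psi = 0$ reads
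\begin{equation} \label{eig}
\varepsilon (Kf)_u + \big( \langle t-t^0,z_u \rangle - \mu \big) f_u = o\big( \varepsilon + \|t-t^0\| + |\mu| \big) \qquad (u \in U).
\end{equation}
The $f_u$ are nonzero and the $z_u$ are affinely independent, so $\|t-t^0\| + |\mu| = O(\varepsilon)$. We may assume that $(t-t^0)/\varepsilon \to \tau$. By Step 3, $\mu/\varepsilon \to \lambda_{\max}(K(\tau))$, and then \eqref{eig} shows that $f$ is a top eigenvector of $K(\tau)$. By \eqref{same}, every $Y \succeq 0$ with diagonal $p$ satisfies $\langle K,Y \rangle \le f^\top Kf$. Hence $\Delta = 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\mathcal{O}$ be an open set of pairs $(C,p)$, and let $\zeta > 0$. Give the pairs $(\omega,\sigma)$ the product of $\nu$ and the uniform measure. By Lemma \ref{lemfacet}, there is a compact set $\mathcal{K}$ of such pairs, with $\omega \in \Omega$ and with null boundary, on which $(C,p) \in \mathcal{O}$, and whose measure is at least $\PP((C,p) \in \mathcal{O}) - \zeta$. Let $\mathcal{E}_U$ be the event that $U$ is good and its pair $(\omega,\sigma)$ lies in $\mathcal{K}$.

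By compactness, the conclusions of Lemma \ref{lemreduce} hold uniformly on these events. By part b), on $\mathcal{E}_U$ the set $U$ consists of the $m$ vertices where $x_u^2$ is largest, for any common variable $x$. So the $\binom nm$ events $\mathcal{E}_U$ are disjoint for large $n$. Lemmas \ref{lemfacet} and \ref{lemgood} then give
$$
\liminf_{n \to \infty} \PP\Big( \bigcup_U \mathcal{E}_U \Big) \ge \PP((C,p) \in \mathcal{O}) - \zeta .
$$
For an open set $\mathcal{I} \subset \R$, take $\mathcal{O} = \{\Delta \in \mathcal{I}\}$. Part a) gives
$$
\liminf_{n \to \infty} \PP\big( n(s_\cG - \lambda_\cG) \in \mathcal{I} \big) \ge \PP(\Delta \in \mathcal{I}),
$$
and 1) follows from the portmanteau theorem. In the same way b) gives 2). For 3), take $\mathcal{O}$ to be the set of strictly tight pairs and use c). For 4), take $\mathcal{O} = \{\Delta > 0\}$. By d) and compactness, there is a $\delta > 0$, depending on $\mathcal{K}$, such that $d_\cG > \delta$ on every $\mathcal{E}_U$ for large $n$.
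\end{proof}

\section{Technical lemmas} \label{technical}

\subsection{The spectral edge of one weighted graph}

\begin{lemma} \label{lemedge}
Let $\theta \in \R^m$ be a deterministic unit vector, which may depend on $n$. For every $s \in \R$,
$$
\PP\Big( \lambda_{\max}(M_\theta') \le b + \frac{1+s}{b} \Big) \to \exp(-e^{-s}).
$$
Moreover, with probability $1-o(1)$ we have $\|M_\theta'\| \le 2b$, and for all $\lambda \in [b-1,b+1]$ with $\lambda \ge \lambda_{\max}(M_\theta') + b^{-2}$ the matrix $Q = (\lambda I - M_\theta')^{-1}$ satisfies
$$
\tfrac1n \tr Q = b^{-1} + O(b^{-2}), \qquad \tfrac1n \tr Q^2 \le 5b^{-2}.
$$
\end{lemma}

\begin{proof}
Write $W = W_\theta'$, $g = -W\one$ and $M = M_\theta' = W + \diag(g)$. The entries of $\sqrt n W$ above the diagonal are independent and centered, with variance $1$ and absolute value at most $\sqrt m$. By Cram\'er's theorem for uniformly bounded summands \cite{feller}, the tails of their normalized sums agree with Gaussian tails up to a factor $1+o(1)$ at levels $O(\sqrt{\log n})$. So
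$$
n \, \PP(g_v > b+s/b) \to e^{-s},
$$
and this remains true if boundedly many terms of $g_v$ are dropped. For $r$ fixed vertices, dropping the entries between them changes each $g_v$ by $O(\varepsilon)$ and makes these variables independent. The factorial moments of the number of $v$ with $g_v > b+s/b$ therefore tend to $e^{-rs}$. This number is asymptotically Poisson, and
\begin{equation} \label{gumbel}
\PP\big( \max_v g_v \le b+s/b \big) \to \exp(-e^{-s}).
\end{equation}

With probability $1-o(1)$ the following statements hold.
\begin{enumerate}[\indent (i)]
\item We have $\|W\| \le 3\sqrt m$, $|\max_v g_v - b| \le 1/2$, and $\max_v |g_v| \le b+1$.
\item At most $n^{1/5}$ vertices have $g_v > 0.9b$, and at most $n^{0.9}$ have $g_v > 0.4b$.
\item All entries of $W^2-I$, and all off-diagonal entries of $W\diag(g)^2W$, have absolute value at most $n^{-2/5}$.
\end{enumerate}
Statement (i) follows from \eqref{gumbel}, the symmetry of $g$, and the convergence $\|W_k'\| \to 2$ in probability \cite{fk}. Statement (ii) follows from $\PP(g_v > y) \le e^{-y^2/2}$ and Markov's inequality. The first part of (iii) is Hoeffding's inequality with a union bound. For the second part, consider $\sum_i g_i^2 W_{iu}W_{iv}$ with $u \ne v$. Dropping the terms $W_{iu}$ and $W_{iv}$ from each $g_i$ changes this sum by $O(b\varepsilon)$ on the event (i). The new coefficients are independent of columns $u$ and $v$, and Hoeffding's inequality applies conditionally on them whenever they are $O(b^2)$.

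Assume (i)--(iii). Then $\|M\| \le 2b$. Let $J = \{v : g_v > 0.9b\}$, let $M_0$ be the restriction of $M$ to the complement of $J$, and let $B$ be the block of $W$ with rows outside $J$ and columns in $J$. By (ii) and (iii), the restriction $W_{JJ}$ has norm $O(n^{-3/10})$, and $B^\top B = I + O(n^{-1/5})$. The diagonal entries of $W\diag(g)^2W$ are at most $m\|g\|^2/n \le m\|W\|^2$. By (ii) and (iii), its restriction to $J$ has norm $O(1)$, and so $\|M_0B\| = O(1)$.

For $\lambda \in [b-1,b+1]$ we have $\lambda I - M_0 \succeq 0.09\, b I$. Consequently,
$$
B^\top(\lambda I - M_0)^{-1}B = \frac{B^\top B}{\lambda} + \frac{B^\top(\lambda I - M_0)^{-1}M_0B}{\lambda} = b^{-1}I + O(b^{-2}).
$$
The Schur complement of $\lambda I - M$ on $J$ is thus $\diag(\lambda - g_v - b^{-1})_{v \in J} + O(b^{-2})$. It is positive definite exactly when $\lambda > \lambda_{\max}(M)$. Hence
$$
\lambda_{\max}(M) = \max_v g_v + b^{-1} + O(b^{-2}),
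$$
and \eqref{gumbel} gives the first claim.

By (ii) and Weyl's inequality, at most $n^{0.9}$ eigenvalues of $M$ exceed $\lambda/2$. They contribute $O(n^{-0.1}b^4)$ to either normalized trace. Every other eigenvalue $\mu$ satisfies
$$
\frac{1}{(\lambda-\mu)^2} \le \frac{4}{\lambda^2}, \qquad \Big| \frac{1}{\lambda-\mu} - \frac1\lambda \Big| \le \frac{2|\mu|}{\lambda^2}.
$$
Since $\sum \mu^2 = \|W\|_F^2 + \|g\|^2 = O(n)$, both trace estimates follow.
\end{proof}

\subsection{Columns with prescribed sums}

\begin{lemma} \label{lemslice}
Condition on attainable values $y_u$, $u \in U$, with $\|y_u\| = O(b)$. For every deterministic unit vector $\theta$ and symmetric matrix $Q$ indexed by $V'$,
$$
\EE \, \big\| R_\theta^\top Q R_\theta - \tfrac1n (\tr Q) I \big\|^2 = O\big( n^{-2} ( \|Q\|_F^2 + b^4\|Q\|^2 ) \big).
$$
\end{lemma}

\begin{proof}
Let $N = n-m$. The $m^2$ columns of the matrices $R_k/\varepsilon$ are independent, and each is uniform among the sign vectors of length $N$ with a prescribed sum of size $O(b\sqrt n)$. It suffices to show, for two different columns $r$ and $r'$, that $r^\top Qr'$ and $r^\top Qr - \tr Q$ have second moments $O(\|Q\|_F^2 + b^4\|Q\|^2)$.

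Put $\chi_j = \EE\, r_1 \cdots r_j$ and $\chi_0 = 1$. Multiplying by the prescribed sum gives
$$
\Big( \sum_i r_i \Big) \chi_j = j\chi_{j-1} + (N-j)\chi_{j+1},
$$
so $\chi_j = O((b\varepsilon)^j)$ for $j \le 4$. Thus $\EE\, rr^\top = (1-\chi_2)I + \chi_2\one\one^\top$, where the last term has rank one and norm $O(b^2)$. The bound for $r^\top Qr'$ follows from
$$
\EE (r^\top Qr')^2 = \tr\big( Q \, \EE[rr^\top] \, Q \, \EE[r'r'^\top] \big).
$$
Next let $Q_0$ be the off-diagonal part of $Q$, so that $r^\top Qr - \tr Q = r^\top Q_0r$ and $\|Q_0\| \le 2\|Q\|$. Sorting pairs of entries by the number of indices they share gives
\begin{multline*}
\EE (r^\top Q_0r)^2 = 2\|Q_0\|_F^2 + 4\chi_2 \big( \|Q_0\one\|^2 - \|Q_0\|_F^2 \big) \\
+ \chi_4 \big( (\one^\top Q_0\one)^2 - 4\|Q_0\one\|^2 + 2\|Q_0\|_F^2 \big).
\end{multline*}
The two brackets are $O(n\|Q\|^2)$ and $O(n^2\|Q\|^2)$, which completes the proof.
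\end{proof}

\section{Comments and Remarks}

\subsection{Other normalizations and Laplacians}
The numbers $\beta_k$ enter Lemma \ref{lemreduce} only through \eqref{score} and the estimates $\beta_k = O(b)$ and $\beta_k - \beta_l = o(1)$. The average smoothness normalization of \cite[Remark 1.4]{cms} amounts to replacing $\beta_k$ by $\tr M_k/(n-1)$, which tends to $0$ in probability, also under the conditioning of Lemma \ref{lemgood}. Our theorems therefore hold for that normalization as well.

The choice of Laplacian is a different matter. The experiments in \cite{cms} use the bi-stochastic Laplacian, which equalizes the degrees, and geometric graphs that share a variable by construction. Our argument depends on fluctuating degrees, and we make no claim about that setting.

\subsection{Even and growing $m$}
For even $m$ some entries of $C$ may vanish, and the limit problem can then have $\Delta = 0$ without being strictly tight. Theorems \ref{thm2} and \ref{thm3} cover this case, but we have not proved that $\PP(s_\cG = \lambda_\cG)$ converges. Our estimates are also not uniform in $m$. Their error terms decay only like powers of $1/\log n$, so we do not claim that the limiting proportions are accurate for graphs of moderate size.

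\subsection{Summary and discussion}
For the Laplacian $D-A$ and large $n$, the minimax identity holds for all pairs of connected graphs, for about $77.8\%$ of triples, and for a proportion of $m$-tuples that is exponentially small in the fixed number $m$. For a random collection the two values differ by only $O(1/n)$ in probability, so the eigenvalue remains an accurate estimate of the score. The minimizer behaves differently. For more than $22\%$ of triples, no choice of weights brings the first nontrivial eigenvector within a fixed distance $\delta$ of a common variable.

\end{document}
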